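# How Long Must a Port Numbering Last? Weak Models of Distributed Computing with Unstable Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hella et al. classified seven variants of the port-numbering model for deterministic anonymous networks. They showed that the corresponding classes of graph problems form a linear order,
$$\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}\subsetneq \mathsf{SV}=\mathsf{MV}=\mathsf{VV}\subsetneq \mathsf{VV_c}.$$
In all of these models the port numbering is fixed for ever. We ask what happens if the graph stays fixed but an adversary may renumber the ports after every $k$ rounds. The nodes know $k$ and, as in the original models, they do not know the size of the network.

We determine all containments between the resulting classes $\mathsf{SV}^k$, $\mathsf{MV}^k$, $\mathsf{VV}^k$, and $\mathsf{VV}_{\mathsf c}^k$.

- Every additional round of stability adds power, already in graphs of maximum degree 6. Neither running time nor consistency can replace it. This gives infinite hierarchies between $\mathsf{VB}$ and $\mathsf{SV}$.
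- The equality $\mathsf{MV}=\mathsf{VV}$ survives for every $k$, while $\mathsf{SV}=\mathsf{MV}$ fails for every finite $k$.
- We have $\mathsf{MV}^1\subseteq\mathsf{SV}^\ell$ exactly when $\ell\ge3$, whereas $\mathsf{MV}^2\not\subseteq\mathsf{SV}^\ell$ for every finite $\ell$. In the latter separation the maximum degree depends on $\ell$.

The constant-time classes satisfy the same relations. If the nodes are given an upper bound on the size of the network, stability has no effect on solvability.

## 1 Introduction

Output port numbers give a node two abilities: it can send different messages to different neighbours, and it can later address the same neighbour again. A broadcast algorithm has neither. We study the models that lie in between, in which a node can address the same neighbour again only for a limited time.

### 1.1 State Machines and Port Numberings

We use the framework of Hella et al. [5]. Write $[n]=\{1,\dots,n\}$, and let $\mathcal F(\Delta)$ be the family of finite simple graphs of maximum degree at most $\Delta$.

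A *port numbering* gives each node $v$ two bijections from its neighbours to $[\deg(v)]$, one for output ports and one for input ports. It is *consistent* if the two bijections coincide at every node. The output bijections alone form an *out-numbering* $q$, and $q(u,v)$ denotes the number of the output port of $u$ that leads to $v$.

All nodes run the same deterministic state machine in synchronous rounds. The initial state depends only on the degree. In each round a node sends a message through each output port, receives a message from each input port, and changes its state. States and messages may be arbitrarily large. A node that reaches a stopping state keeps that state as its output, and from then on sends only the empty message $m_0$.

A *Vector* machine is unrestricted. The transitions of a *Multiset* machine depend only on the current state and the multiset of received messages, and those of a *Set* machine only on the current state and the set of received messages. A *Broadcast* machine sends the same message through all ports.

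### 1.2 Schedules

A *schedule* for a graph is a sequence $p_1,p_2,\dots$ of port numberings, where $p_t$ is used in round $t$. For a positive integer $k$, the rounds $(e-1)k+1,\dots,ek$ form *epoch* $e$. A schedule is *$k$-stable* if it is constant within each epoch, and *$\infty$-stable* if it is constant. It is *consistent* if every $p_t$ is consistent.

The nodes can count rounds, so they know when the numbering may change. They are not told whether it did.

### 1.3 Problem Classes

A *graph problem* $\Pi$ assigns to each graph $G=(V,E)$ a set of solutions $V\to Y$, where $Y$ is a fixed finite set. An *algorithm* consists of one machine for each $\Delta$. It *solves* $\Pi$ under a family of schedules if, for each $G\in\mathcal F(\Delta)$ and each schedule in the family, the machine for $\Delta$ stops with a solution, within a time bounded by a function of $\Delta$ and $|V|$.

For $k\in\{1,2,\dots,\infty\}$ we define:

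- $\mathsf{SV}^k$, $\mathsf{MV}^k$, and $\mathsf{VV}^k$ consist of the problems solved under all $k$-stable schedules by Set, Multiset, and Vector algorithms, respectively.
- $\mathsf{VV}_{\mathsf c}^k$ consists of the problems solved under all consistent $k$-stable schedules by Vector algorithms.

The suffix $(1)$, as in $\mathsf{SV}^k(1)$, indicates that the running time is bounded by a function of $\Delta$ alone.

For $k=\infty$ these are the classes $\mathsf{SV}$, $\mathsf{MV}$, $\mathsf{VV}$, and $\mathsf{VV_c}$ of [5]. The classes $\mathsf{SB}$, $\mathsf{MB}$, and $\mathsf{VB}$ of [5] are defined by Set, Multiset, and Vector algorithms that are also Broadcast algorithms. The first two make no use of port numbers at all.

Clearly $\mathsf{SV}^k\subseteq\mathsf{MV}^k\subseteq\mathsf{VV}^k\subseteq\mathsf{VV}_{\mathsf c}^k$. Each class also grows with $k$, because an algorithm can idle during the surplus rounds of a longer epoch.

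We will use the following results.

**Fact 1** (Hella et al. [5], Section 5).

(a) $\mathsf{SB}\subsetneq \mathsf{MB}=\mathsf{VB}\subsetneq \mathsf{SV}=\mathsf{MV}=\mathsf{VV}\subsetneq \mathsf{VV_c}$, and likewise for the constant-time classes.

(b) Selecting exactly one leaf of a star is not in $\mathsf{VB}$, but a Set algorithm solves it in one round.

(c) Some problem outside $\mathsf{VV}$ is solved, assuming consistency, by the following algorithm. In round 1 each node learns, for each of its ports, the port number at the other end of the edge. In round 2 it broadcasts this list. It outputs 1 if no neighbour has a larger list in a fixed linear order, and 0 otherwise.

### 1.4 Views

All our new separations use one family of problems. Given an out-numbering $q$, define the *view* of depth $d$ by
$$\mathrm{view}_0(v)=\deg(v),\qquad
\mathrm{view}_d(v)=\Bigl(\mathrm{view}_{d-1}(v),\ \{\!\{(\mathrm{view}_{d-1}(u),\,q(u,v)) : u \text{ adjacent to } v\}\!\}\Bigr),$$
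where double braces denote a multiset.

For a family $\mathcal G\subseteq\mathcal F(\Delta)$, the problem $\mathrm{View}_d(\mathcal G)$ asks each node of a graph $G\in\mathcal G$ to output its depth-$d$ view with respect to *some* out-numbering of $G$, the same one for all nodes. We call such an out-numbering a *witness*. It need not occur in the schedule. On graphs outside $\mathcal G$, every output is accepted. The set $Y$ consists of the finitely many depth-$d$ views that occur in $\mathcal F(\Delta)$.

A Multiset algorithm computes these views in $d$ rounds if the ports stay fixed that long. Hence $\mathrm{View}_d(\mathcal G)\in\mathsf{MV}^d(1)$.

Besides $\mathcal F(\Delta)$, we use the family $\mathcal S$ of those graphs in $\mathcal F(6)$ in which no node has three non-leaf neighbours of equal degree.

## 2 Contributions

Our main result decides every containment between the new classes.

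**Theorem 2.** *Let $k,\ell\in\{1,2,\dots,\infty\}$. Then $\mathsf{MB}\subsetneq\mathsf{SV}^1$ and $\mathsf{MV}^k=\mathsf{VV}^k$. If $k>\ell$, no class in a row of the table below is contained in a class in a column. If $k\le\ell$, the containments are as shown. The same statements hold for the constant-time classes.*

| | $\subseteq\mathsf{SV}^\ell$ | $\subseteq\mathsf{MV}^\ell$ | $\subseteq\mathsf{VV}_{\mathsf c}^\ell$ |
|---|---|---|---|
| $\mathsf{SV}^k$ | yes | yes | yes |
| $\mathsf{MV}^k$ | exactly when $\ell=\infty$, or $k=1$ and $\ell\ge3$ | yes | yes |
| $\mathsf{VV}_{\mathsf c}^k$ | no | no | yes |

We point out three consequences.

1. **One step of the known order contains infinitely many classes:**
$$\mathsf{VB}\subsetneq\mathsf{SV}^1\subsetneq\mathsf{SV}^2\subsetneq\mathsf{SV}^3\subsetneq\dots\subsetneq\mathsf{SV}.$$
Stability cannot be accumulated. No number of epochs of length $k$ can replace one epoch of length $k+1$, even though the graph never changes and the nodes remember everything.

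2. **The order is no longer linear.** For example, $\mathsf{VV}_{\mathsf c}^1$ and $\mathsf{SV}^2$ are incomparable, and so are $\mathsf{MV}^2$ and $\mathsf{SV}^3$.

3. **The ability to count messages has a sharp price.** If an algorithm never relies on a port twice, three rounds of stability make up for the loss of multiplicities, whatever the degree. If it may rely on a port in two consecutive rounds, no epoch length suffices for all degrees.

These separations need a different method from those in [5], each of which is exhibited by a single graph. Theorem 13 shows that on any one graph, and indeed whenever a bound on the size is known, stability is irrelevant.

Our method, developed in Section 4, exploits the rigidity of trees. In a tree, the witness on an edge turns out to be a function of the messages that crossed the edge. We then place a small defect in the last epoch on which this function depends. The defect forces the algorithm to disclose a part of the witness that it cannot have observed.

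## 3 Motivation and Related Work

### 3.1 Fixed Ports

The port-numbering model goes back to Angluin [1], and views to Yamashita and Kameda [13]. Boldi et al. [2] compared models with and without awareness of input and output ports. Hella et al. [5] introduced the classes used here, and their main technical result is $\mathsf{SV}=\mathsf{MV}$. Lempiäinen [8] showed that this simulation requires an overhead linear in $\Delta$. More recently, the weak models have been studied on random graphs [11] and in local certification [10].

The classification in [5] treats the two directions of communication differently. A receiver may be given an unordered collection of messages, but a sender either has permanent ports or must broadcast. Class $\mathsf{MV}^1$ supplies the missing case: a sender hands over an unordered collection of messages, and the network decides which neighbour gets which.

### 3.2 Changing Ports

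Port numbers that change in every round are familiar from dynamic networks. The closest model is the *one-to-each* model of Michail, Chatzigiannakis, and Spirakis [9]. On a fixed graph it is the model behind $\mathsf{VV}_{\mathsf c}^1$. They use it for naming and counting in the presence of a leader. Viglietta [12] discusses output port awareness in dynamic networks, and Charron-Bost and Lambein-Monette [4] compare communication models by the functions computable in static and dynamic networks. Measuring stability by the length of an interval follows the idea of $T$-interval connectivity of Kuhn, Lynch, and Oshman [7].

We are not aware of earlier work that fixes the graph and compares classes of problems by the lifetime of the port numbering.

### 3.3 Borrowed Ideas

Transferring a halting time from a small graph to a covering graph is due to Angluin [1]. The gluing step in Lemma 4 is the classical crossing-sequence argument [6], and our exchanges along alternating paths are Kempe changes. Theorem 7 applies the message histories of [5] within each epoch. Lemma 8 rearranges the counting argument of [5, Lemma 5] so that it does not need fixed ports. Theorem 13 uses the standard stabilisation of view partitions [3, 13].

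## 4 Witnesses in Trees

Throughout this section, $\mathcal G$ is $\mathcal F(\Delta)$ or $\mathcal S$, and $k$ is finite. We fix a machine $\mathcal A$ that solves $\mathrm{View}_d(\mathcal G)$, where $d\ge1$, either under all $k$-stable schedules or under all consistent ones. A *run* is an execution of $\mathcal A$ under such a schedule. Trees may be infinite, but they always satisfy the degree conditions that define $\mathcal G$.

### 4.1 Transcripts

The *tally* of a node $v$ under an out-numbering $q$ is the multiset of the numbers $q(u,v)$ over its neighbours $u$. It can be read from any view of $v$ of positive depth. Removing an edge $uv$ from a tree leaves two components, which we call *$u$'s side* and *$v$'s side*.

**Lemma 3.** *Let $uv$ be an edge of a tree. Suppose that out-numberings $q$ and $q'$ give the same tally to each node on $u$'s side, and differ on only finitely many edges of that side. Then they agree on $uv$ in both directions.*

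*Proof.* Suppose not. Among $uv$ and the edges on $u$'s side, choose an edge $xy$ on which $q$ and $q'$ differ, with $x$ as far from $v$ as possible. They agree on all other edges at $x$. Under both numberings, the number from $x$ to $y$ is then the one output port left over at $x$, and the number from $y$ to $x$ is the one element left over in the tally of $x$. So they agree on $xy$, a contradiction. ∎

The *transcript* of an ordered edge $(u,v)$ in a run consists of $\deg(u)$, $\deg(v)$, the sequence of messages from $u$ to $v$, and the sequence of messages from $v$ to $u$. A run is *tame* if at some time all but finitely many nodes have stopped.

**Lemma 4.** *There is a function $f$ with the following property. In every tame run on a tree, all nodes stop, and*
$$q(u,v)=f\bigl(\text{transcript of }(u,v)\bigr)$$
*defines an out-numbering whose depth-$d$ views are the outputs.*

*Proof.* Consider first two runs on finite trees, with witnesses $q$ and $q'$, in which the edges $(u,v)$ and $(u',v')$ have the same transcript. Join $u$'s side of the first tree to $v'$'s side of the second by an edge $uv'$. Let every node keep its own port numbers in every round.

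The new tree is in $\mathcal G$, as no node sees a change in its own degree or in the degrees of its neighbours. Stability and consistency are preserved. By induction on time, every node goes through the same states as before.

Let $q''$ be a witness for the new run. Lemma 3, whose proof involves only one side of the edge, applies to each of the two sides and gives
$$q(u,v)=q''(u,v')=q'(u',v').$$
Thus $f$ is well defined on the transcripts that occur in finite trees.

Now take a tame run on an infinite tree, and a time $T$ at which only finitely many nodes are running. Let $U$ be any finite set that contains these nodes and their neighbours. Restrict the run to a large ball, whose boundary nodes become leaves. This ball is in $\mathcal G$.

If the ball is large enough, the nodes of $U$ have the same states in both runs up to time $T$. They also have the same states afterwards, because those still running have all their neighbours in $U$. Hence all nodes of $U$ stop, and the edges within $U$ have the same transcripts as in a finite tree. Since $U$ may contain any given ball of radius $d+1$, the claim follows. ∎

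From now on, *the* witness of a tame run is the one given by Lemma 4.

### 4.2 Patterns

A *pattern* consists of the following data.

- A finite graph $B$, with loops allowed. Its vertices are called *types*.
- A number $\kappa(\alpha)\ge0$ for each type $\alpha$.
- For each epoch and each type, an assignment of port numbers to the *slots* of the type.

The slots of $\alpha$ are the *rail slots* $(\beta,s)$, where $\beta$ is adjacent to $\alpha$ in $B$ and $s\in\{0,1\}$, and the *plain slots* $1,\dots,\kappa(\alpha)$.

The pattern defines an infinite tree with typed nodes. For each neighbour $\beta$ of $\alpha$, a node of type $\alpha$ has two *rail edges* to nodes of type $\beta$. It also has $\kappa(\alpha)$ *plain edges* to nodes of type $\alpha$. A plain edge permanently occupies the same plain slot at both ends. The rail edges between two given types form disjoint two-way infinite paths, which we call *rails*.

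A *colouring* colours the edges of every rail alternately with 0 and 1, with an independent choice for each rail and each epoch. An edge of colour $s$ between types $\alpha$ and $\beta$ occupies slot $(\beta,s)$ at its $\alpha$-end and slot $(\alpha,s)$ at its $\beta$-end. This defines a consistent $k$-stable schedule, and we call the resulting run *standard*. The *word* of a rail edge is the sequence of its colours over the epochs.

The colouring has no influence on which slot is wired to which. By induction, the state of a node in a standard run therefore depends only on its type and on the time. We call these states *standard*, and likewise the resulting outputs and the views contained in them.

The same wiring can be realised in a finite simple graph. Its nodes are the pairs $(\alpha,g)$, where the binary vector $g$ has one coordinate for each pair (edge of $B$, colour) and one for each plain slot. The edge in a given slot leads to the node of the required type in which the corresponding coordinate is flipped. Machine $\mathcal A$ stops on this graph. Hence there is a time $T$ at which all standard states are stopping states, and standard runs are tame.

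Consider a rail edge with word $c$, directed from type $\alpha$ to type $\beta$. Its transcript in a standard run is determined by $\alpha$, $\beta$, and the first $T$ letters of $c$. Write $f_{\alpha\beta}(c)$ for the number that the witness gives to this edge. The two edges of a rail at a node have complementary words $c$ and $\bar c$, and they must get different numbers. Therefore
$$f_{\alpha\beta}(\bar c)\ne f_{\alpha\beta}(c). \tag{1}$$
In particular, $f_{\alpha\beta}$ is not constant. Let $e(\alpha,\beta)$ be the last epoch on whose letter it depends.

### 4.3 Defects

Fix adjacent types $\alpha$ and $\beta$, and put $e=e(\alpha,\beta)$. Choose words $c$ and $c'$ that differ only in letter $e$ and satisfy $f_{\alpha\beta}(c)\neq f_{\alpha\beta}(c')$. Take a rail edge $uv$, with $u$ of type $\alpha$ and $v$ of type $\beta$, and a colouring $h$ that gives it the word $c$. Obtain $h'$ from $h$ by exchanging the two colours of this rail in epoch $e$.

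In the *defective run for $(\alpha,\beta)$*, the nodes on $u$'s side number their ports according to $h$, and the nodes on $v$'s side according to $h'$. This schedule is consistent and $k$-stable. Its wiring is standard except on the edge $uv$ in epoch $e$, which we call the *defect*.

Let the *depth* of a node be its distance from $\{u,v\}$. Information travels along one edge per round, so we have the following.

> (D) All nodes are in standard states until epoch $e$ begins. After $\tau$ further rounds, all nodes of depth at least $\tau$ are still in standard states.

In particular, nodes of depth at least $T$ are always in standard states, and the run is tame. Let $q$ be its witness. Apart from finitely many edges, $q$ agrees on $u$'s side with the witness of the standard run for $h$, and on $v$'s side with that for $h'$.

A node is *marked* if the depth-1 view in its output is not the standard one for its type.

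**Lemma 5.** *Consider a defective run for $(\alpha,\beta)$.*

*(a) Some node is marked.*

*(b) Suppose that $\alpha\ne\beta$, and that a node of type $\beta$ has only two neighbours whose degree equals that of type $\alpha$. Then some node of type $\beta$ is marked.*

*Proof.* (a) If no node is marked, all tallies are standard. Lemma 3 on $u$'s side gives $q(u,v)=f_{\alpha\beta}(c)$, and on $v$'s side it gives $q(u,v)=f_{\alpha\beta}(c')$. These two numbers are different.

(b) Write the rail through the defect as $\dots,x_{-1},x_0,x_1,\dots$, with $x_0=u$ and $x_1=v$. Suppose that no $x_n$ with odd $n$ is marked. By the assumption on degrees, each such node receives from its two rail neighbours the standard pair of numbers $f_{\alpha\beta}(c)$ and $f_{\alpha\beta}(\bar c)$, which are distinct by (1).

Each $x_n$ with even $n$ must then use one of these two numbers in each direction along the rail. It follows that $q(x_n,x_{n+1})$ has the same value for all even $n$. But this value is $f_{\alpha\beta}(c)$ for $n\ll0$ and $f_{\alpha\beta}(c')$ for $n\gg0$, a contradiction. ∎

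The next lemma limits the places where a view can differ from the standard one.

**Lemma 6.** *In a defective run, let $a$ be a node of type $\gamma$ on a rail $P$ between types $\gamma$ and $\delta$. Suppose that during epochs $1,\dots,e(\gamma,\delta)$ the rail $P$ contains no defect, and its nodes are in standard states whenever they send. Then the depth-$(d-1)$ view in the output of $a$ is standard.*

*Proof.* Construct a second run in which, during these epochs, every node of $P$ exchanges the slots of its two edges on $P$. In these epochs each of the affected slots receives the standard message in both runs. All other wiring is unchanged.

By induction on time, every node has the same states in both runs. Thus the second run is tame and has the same outputs. Edges outside $P$ have the same transcripts in both runs, so the two witnesses $q$ and $\tilde q$ agree outside $P$.

Write $P$ as $\dots,x_{-1},x_0,x_1,\dots$, with $x_0=a$. For even $n$, call $x_n$ *switched* if $q$ and $\tilde q$ differ on an edge leaving $x_n$ along $P$. They agree on the edges leaving $x_n$ outside $P$, so they then differ on both edges along $P$.

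Far along $P$ all states are standard, and the word of an edge has been complemented in every letter on which $f_{\gamma\delta}$ depends. By (1), $x_n$ is switched for all large even $n$.

Suppose that $x_n$ is switched. The output of $x_{n-1}$ contains a multiset with one pair (depth-$(d-1)$ view, port number) for each neighbour. This multiset is the same in both runs, and so is each pair contributed by a neighbour outside $P$. Hence the two pairs contributed by $x_n$ and $x_{n-2}$ form the same multiset in both runs.

The pair of $x_n$ has changed, so the two pairs have been exchanged. The views themselves have not changed, as they are part of the outputs. Therefore $x_{n-2}$ has the same depth-$(d-1)$ view as $x_n$, and it is switched as well.

By induction, $a$ has the same depth-$(d-1)$ view as a distant node of type $\gamma$, and that view is standard. ∎

## 5 Relations between the Classes

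### 5.1 Equality $\mathsf{MV}^k=\mathsf{VV}^k$

**Theorem 7.** *For every $k$, a problem that is solved under all $k$-stable schedules by a Vector algorithm is also solved under these schedules by a Multiset algorithm, in the same time.*

*Proof.* Attach to each message the list of messages sent earlier in the epoch through the same output port. A node $v$ keeps $\deg(v)$ virtual input ports. Each of them stores a list, which is empty when an epoch begins.

In each round, $v$ assigns the received lists to distinct virtual ports, so that each list extends the one stored there. The virtual ports left over account for stopped neighbours, and their lists are extended by $m_0$.

By induction, the multiset of stored lists equals the multiset of message sequences that the neighbours have sent to $v$ in the epoch. When the epoch ends or $v$ stops, we can therefore match virtual ports with neighbours that have the same sequences. These matchings define the input ports of a $k$-stable schedule, and we have simulated the Vector algorithm under that schedule. ∎

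### 5.2 Counting with Unstable Ports

Consider the following Set algorithm $\mathcal C$. Initially $b_0(v)=\deg(v)$. In round $t$, node $v$ sends $(b_{t-1}(v),i)$ through each port $i$, collects the set $R_t(v)$ of such messages that it receives, and puts
$$b_t(v)=(b_{t-1}(v),R_t(v)).$$

There is a *clash* at $v$ in round $t$ if two neighbours send the same message to $v$. A node detects a clash by comparing $|R_t(v)|$ with the number of its neighbours.

**Lemma 8.** *The following hold under every schedule, also if $\mathcal C$ is run in a subgraph with the inherited port numbers.*

*(a) If neighbours of $v$ that have the same $b_{t-1}$ always have the same $b_{t+1}$, there is no clash at $v$ in round $t$.*

*(b) There are clashes at $v$ in at most $\Delta-1$ odd rounds and at most $\Delta-1$ even rounds.*

*Proof.* (a) Fix a neighbour $u$ of $v$. Let $X$ be the set of neighbours $x$ of $v$ with $b_{t-1}(x)=b_{t-1}(u)$.

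In round $t+1$, node $v$ sends $|X|$ different messages to $X$, all with first component $b_t(v)$. The members of $X$ have the same $R_{t+1}$, so $u$ receives all these messages. Hence $u$ has at least $|X|$ neighbours $y$ with $b_t(y)=b_t(v)$.

In round $t$, node $u$ sent different messages to these neighbours, all with first component $b_{t-1}(u)$. Each of these neighbours has $R_t(y)=R_t(v)$. So $v$ received at least $|X|$ different messages with that first component. They came from $X$, and thus no two members of $X$ sent the same message to $v$.

(b) By (a), a clash in round $t$ means that $b_{t+1}$ partitions the neighbours of $v$ strictly more finely than $b_{t-1}$. A partition of at most $\Delta$ elements can be strictly refined at most $\Delta-1$ times. ∎

**Theorem 9.** *We have $\mathsf{MB}\subseteq\mathsf{SV}^1$ and $\mathsf{MV}^1\subseteq\mathsf{SV}^3$. The simulations turn running time $T$ into $O(\Delta(T+1))$ and $O(\Delta^2(T+1))$, respectively.*

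*Proof.* We may assume that each running node of the given algorithm knows how many of its neighbours are running. To arrange this, let a node spend one more round announcing that it is about to stop, and let the receivers treat the announcement as $m_0$.

We replace each round by a phase of fixed length. In each phase the running nodes execute $\mathcal C$ afresh in the subgraph that they induce, and attach further information to its messages.

For $\mathsf{MB}$, a phase has $2\Delta-1$ rounds, and a node attaches its broadcast to every message. By Lemma 8(b), each node has a round without a clash. In that round it can read the multiset of broadcasts.

For $\mathsf{MV}^1$, a phase has $2\Delta^2$ epochs of three rounds. Consider an epoch with rounds $t$, $t+1$, and $t+2$.

1. In round $t$, each node checks whether it has a clash.
2. In round $t+1$, it reports the result to all its neighbours.
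3. In round $t+2$, a node $u$ *delivers* if it has not yet done so in this phase and no neighbour reported a clash. This means that it attaches $(b_{t-1}(u),i,a_i)$ to the message for each port $i$, where $a_i$ is the simulated message for that port.

The ports are the same in rounds $t$ and $t+2$, and a node that receives a delivery had no clash in round $t$. So the triples that arrive at a node in one round are distinct, and no multiplicities are lost.

By Lemma 8(b), a node hears of a clash in at most $\Delta(2\Delta-2)<2\Delta^2$ epochs. Hence it delivers exactly once in each phase.

Different nodes may deliver in different epochs, but their individual output bijections together still form an out-numbering. Thus we have simulated the given algorithm under a 1-stable schedule. ∎

### 5.3 Separating the Classes

We first show that a single additional round of stability cannot be replaced.

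**Theorem 10.** *For every finite $k\ge1$, the problem $\mathrm{View}_{k+1}(\mathcal S)$ is in $\mathsf{SV}^{k+1}(1)$ but not in $\mathsf{VV}_{\mathsf c}^k$.*

*Proof.* For the upper bound, run $\mathcal C$ for 11 rounds. By Lemma 8(b), each node of a graph in $\mathcal S$ has a round without a clash, in which it learns how many neighbours of each degree it has.

Then use one full epoch to compute the views. In its $t$-th round, node $u$ sends $(\mathrm{view}_{t-1}(u),i)$ through port $i$. The receiver groups the messages by the degree of the sender and recovers their multiplicities as follows.

- A group of non-leaves has one or two senders, and their number is known. So its set of messages determines the multiset.
- Leaves all send the same message in the first round. Later they send distinct messages, since their views contain distinct port numbers of the receiver.

For the lower bound, suppose that $\mathcal A$ solves the problem under all consistent $k$-stable schedules. Let $B$ be a triangle whose types have $\kappa=0,1,2$, and number the slots arbitrarily. The three types have degrees 4, 5, and 6, and the tree satisfies the condition that defines $\mathcal S$.

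Choose $(\alpha,\beta)$ so that $e=e(\alpha,\beta)$ is as large as possible, and consider its defective run. By Lemma 5(a), there is a marked node $z$. Walk $k-1$ steps from $z$ away from the defect, and let $a$ be the node reached.

Node $a$ lies on two rails. Let $P$ be one that avoids the edge leading from $a$ towards the defect; if $a$ has depth 0, this edge is $uv$ itself. Then $P$ does not contain $uv$, and all its nodes have depth at least $k-1$.

The messages of epoch $e$ are sent from states reached after at most $k-1$ rounds of that epoch. By (D), the nodes of $P$ therefore send from standard states throughout epochs $1,\dots,e$. As $e$ is maximal, Lemma 6 applies with $d=k+1$, and the depth-$k$ view of $a$ is standard.

A standard view contains only standard depth-1 views. But the depth-$k$ view of $a$ contains the depth-1 view of $z$. That view is not standard for the type of $z$, and it is not standard for another type because the degrees differ. This is a contradiction. ∎

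Next we show that the number 3 in Theorem 9 is optimal.

**Theorem 11.** *The problem $\mathrm{View}_1(\mathcal F(3))$ is in $\mathsf{MV}^1(1)$ but not in $\mathsf{SV}^2$.*

*Proof.* Suppose that a Set machine $\mathcal A$ solves the problem under all 2-stable schedules. We work in the infinite 3-regular tree, and we ignore input ports.

Call an out-numbering *balanced* if every tally is $\{1,2,3\}$. Any two numbers on the two directions of an edge extend to a balanced out-numbering, by working outwards from the edge. Under a balanced schedule all nodes have the same state at any given time, which we again call standard. The same states occur in $K_4$ when its ports are given by a proper 3-edge-colouring. So they are stopping states at some time $T$.

If both ends of an edge are always in standard states, Lemma 4 shows that the witness on the edge is a function of the two sequences of port numbers used on it. This function depends on only finitely many entries. It is not constant, because the three edges leaving a node get different numbers.

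Consequently there is a balanced schedule, an edge $uv$, and an epoch $e$ with the following property. Node $u$ uses port $i$ towards $v$ in epoch $e$, and replacing this one entry by some $i'\ne i$ changes the value of the function in at least one direction of $uv$.

Since the numbering is balanced in epoch $e$, there is a path $\dots,x_{-1},x_0,x_1,\dots$, with $x_0=u$ and $x_1=v$, on which each $x_n$ with even $n$ uses port $i$ towards $x_{n+1}$ and port $i'$ towards $x_{n-1}$. Fix an odd $L>T+1$. We define two runs by changing epoch $e$ only.

- In the first run, the neighbour of $x_L$ outside the path exchanges two ports so that it uses $i$ towards $x_L$. The neighbour of $x_{-L}$ outside the path exchanges two ports so that it uses $i'$ towards $x_{-L}$.
- In the second run we make the same changes. In addition, each $x_n$ with even $n$ and $|n|<L$ exchanges its ports $i$ and $i'$.

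Every node has the same *set* of numbers in its tally in both runs. This is clear except at $x_L$ and $x_{-L}$, and there the set is $\{i,i'\}$ in both runs.

Call a node even or odd according to its distance from $u$. Only even nodes have changed their ports, so the even nodes still have tally $\{1,2,3\}$. They are therefore in standard states when they send, in both rounds of epoch $e$. Hence each odd node receives the same sets of messages in the two runs. The odd nodes also use the same ports in both runs, so each even node receives the same messages. After epoch $e$ the two schedules coincide. Thus all nodes have the same states in both runs at all times.

Only four nodes have unbalanced tallies, and nodes at distance at least $T$ from them are always in standard states. So both runs are tame, and $u$ and $v$ are always in standard states. By the choice of $uv$, the two witnesses differ on $uv$.

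On the other hand, the outputs are equal, and the transcripts differ on only finitely many edges. By Lemmas 4 and 3, the witnesses agree on $uv$, a contradiction. ∎

The last separation shows that Theorem 9 has no analogue for $\mathsf{MV}^2$. We will force an algorithm to base its witness on the same epoch throughout the network. Then we make that epoch useless in a distant part of the network.

**Theorem 12.** *For every finite $\ell\ge1$, the problem $\mathrm{View}_2(\mathcal F(2^{\ell+1}+6))$ is in $\mathsf{MV}^2(1)$ but not in $\mathsf{SV}^\ell$.*

*Proof.* Suppose that a Set machine $\mathcal A$ solves the problem under all $\ell$-stable schedules. Put $w=2^\ell$.

*Step 1: the clear pattern.* Let $m$ be a positive multiple of 3. The types are the pairs $(j,y)\in\mathbb Z_m\times\mathbb Z_w$, and $j$ is called the *layer*. Type $(j,y)$ has two kinds of neighbours in $B$:

- the *outer* neighbours $(j+1,y)$ and $(j-1,y)$;
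- the *inner* neighbours $(j,y')$ for all $y'\in\mathbb Z_w$, including $y'=y$.

Let $\kappa(j,y)=j\bmod 3$. The degree in layer $j$ is then $2w+4+(j\bmod3)$.

We give names to the slots of $(j,y)$. The inner slot $((j,y'),s)$ is named $(y'-y,s)$, the outer slot $((j\pm1,y),s)$ is named $(\pm,s)$, and plain slots keep their indices. In all epochs and for all types, names are turned into port numbers by one fixed enumeration in which the plain slots come last.

By induction, the standard states depend only on the time and on $j\bmod3$, and not on $y$ or $m$. Let them be stopping states at time $T$. By Lemma 4, the epoch $e((j,y),(j+1,y))$ has the same value $e^*$ for all $m$, all $y$, and all $j$ divisible by 3.

*Step 2: the modified pattern.* Take $m=6(T+1)$ and make one change. In epoch $e^*$ and in layer 0, the inner slot $((0,y'),s)$ of type $(0,y)$ is named $(y'-2y,s)$. From now on, all notions refer to this pattern.

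Let $j_0=m/2$. Layers $j_0$ and $j_0+1$ are more than $T$ steps from layer 0, so their standard states are as before. The edges between them have the same transcripts as before, and hence
$$e\bigl((j_0,y),(j_0+1,y)\bigr)=e^*\quad\text{for all }y. \tag{2}$$

*Step 3: we have $e(\alpha,\beta)=e^*$ for all adjacent types.* Suppose that a defective run for $(\alpha,\beta)$ has a marked node of type $\gamma$. Then
$$e(\gamma,\delta)\ge e(\alpha,\beta)\quad\text{for every neighbour }\delta\text{ of }\gamma. \tag{3}$$
Indeed, otherwise (D) would allow us to apply Lemma 6 with $d=2$, and the node would not be marked.

Three consecutive layers have three different degrees. So if $(\alpha,\beta)$ is an outer pair, Lemma 5(b) shows that (3) holds with $\gamma=\beta$.

For a fixed $y$, any ordered outer pair can be reached from any other by steps of the form $(\alpha,\beta)\to(\beta,\delta)$, where $\delta=\alpha$ is allowed. Hence all these pairs have the same epoch, and by (2) it is $e^*$. Applying (3) once more shows that every inner pair has epoch at least $e^*$.

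Conversely, a defective run for an inner pair has a marked node, by Lemma 5(a). Its type has an outer neighbour, so (3) shows that the inner pair has epoch at most $e^*$.

*Step 4: an invisible defect.* We claim that after $\tau\le\ell$ rounds of epoch $e^*$, the standard state of type $(j,y)$ depends only on $j$ and $y\bmod2^\tau$. This holds for $\tau=0$, as the earlier epochs are those of the clear pattern.

For $\tau\ge1$, compare the receivers $(j,y')$ and $(j,y'+2^\tau)$. By induction, they are in the same state before the round, and they get the same messages over outer and plain edges. Match an inner sender $(j,y)$ of the first receiver with the following inner sender of the second:
$$(j,\,y+2^{\tau})\ \text{ if } j\neq0,\qquad\qquad (j,\,y+2^{\tau-1})\ \text{ if } j=0 .$$
Matched senders are in the same state, by induction, and they use the same port names towards their respective receivers. So the two receivers get the same set of messages, which proves the claim.

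Since $w/2=2^{\ell-1}$, types $(0,0)$ and $(0,w/2)$ send from the same state in all $\ell$ rounds of epoch $e^*$. Both use the port names $(0,0)$ and $(0,1)$ towards type $(0,0)$.

Now consider the defective run for $\alpha=\beta=(0,0)$. By Step 3, its defect lies in epoch $e^*$. As long as all states are standard, any message that could reach $u$ or $v$ along the defective rail in this epoch also reaches that node from one of its two neighbours of type $(0,w/2)$. So the defect does not change any set of received messages.

By induction on time, all nodes remain in standard states. Hence no node is marked, contrary to Lemma 5(a). ∎

*Proof of Theorem 2.* Theorem 7 gives $\mathsf{MV}^k=\mathsf{VV}^k$. Theorem 9 and Fact 1(b) give $\mathsf{MB}\subsetneq\mathsf{SV}^1$.

If $k>\ell$, every row class contains $\mathsf{SV}^{\ell+1}$, and every column class is contained in $\mathsf{VV}_{\mathsf c}^\ell$. Theorem 10 then rules out all containments.

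Let $k\le\ell$. The entries "yes" were noted in Section 1.3. The algorithm in Fact 1(c) uses port numbers only in its first round, so its problem is in $\mathsf{VV}_{\mathsf c}^1(1)$ but not in $\mathsf{VV}$. This gives the entries "no". In the remaining entry, the positive cases follow from Fact 1(a) and Theorem 9. The negative cases follow from Theorem 11 for $k=1$ and from Theorem 12 for $k\ge2$.

All simulations preserve constant running time. All separating problems are solved in constant time in one model and are unsolvable in the other. The constant-time statements follow. ∎

### 5.4 Networks of Known Size

Our lower bounds use the fact that a node in a symmetric region must stop at a time that does not depend on the size of the region. This assumption cannot be removed.

**Theorem 13.** *Suppose that all nodes are given the same upper bound $N$ on the number of nodes. Then every problem in $\mathsf{VV}$ is solved in $3N$ rounds by a Set algorithm under all 1-stable schedules. Every problem in $\mathsf{VV_c}$ is solved in $3N$ rounds by a Vector algorithm under all consistent 1-stable schedules.*

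*Proof.* Run $\mathcal C$ for $2N$ rounds, and then flood the values $b_{2N}$ for $N$ rounds. Each node now knows all values $b_t$ with $t\le2N$ that occur in its component.

A partition of the component can be strictly refined at most $N-1$ times. So for some odd $t<2N$, the values $b_{t-1}$ and $b_{t+1}$ induce the same partition. All nodes of the component choose the least such $t$. By Lemma 8(a), the component has no clash in round $t$.

Define a fixed port numbering of the component. Its output ports are those of round $t$, and the input ports of $v$ are ordered by sorting $R_t(v)$. The value $b_{t-1}(v)$ determines $R_t(v)$. Hence it determines, for each input port of $v$, the value $b_{t-1}$ of the sender and the sender's output port.

Under this numbering, the state of any Vector machine at $v$ thus depends only on $b_{t-1}(v)$ and the time. Every node can compute these states from the flooded data. It simulates the given algorithm without further communication and adopts its output.

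In the consistent case, let $R_t(v)$ be the vector of received messages, and use the port numbering of round $t$ itself. ∎

### 5.5 Conclusions

For deterministic algorithms that do not know the size of the network, the lifetime of a port numbering is a resource of its own. It yields infinite hierarchies between broadcasting and permanent ports. Of the two equalities $\mathsf{SV}=\mathsf{MV}$ and $\mathsf{MV}=\mathsf{VV}$, the second holds for every lifetime, and the first holds only for permanent ports.

**Open questions related to separations.** Checking a solution of a view problem involves a witness that is not part of the output. We do not know whether the hierarchy of Theorem 10 remains strict for locally checkable problems.

**Open questions related to degrees.** Theorem 12 uses a maximum degree exponential in $\ell$. We do not know whether a degree linear in $\ell$ suffices, or whether the degree bound 6 in Theorem 10 can be lowered to 3.

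## References

[1] D. Angluin. Local and global properties in networks of processors. *Proc. STOC 1980*, 82–93.

[2] P. Boldi, S. Shammah, S. Vigna, B. Codenotti, P. Gemmell, and J. Simon. Symmetry breaking in anonymous networks: characterizations. *Proc. ISTCS 1996*, 16–26.

[3] P. Boldi and S. Vigna. An effective characterization of computability in anonymous networks. *Proc. DISC 2001*, 33–47.

[4] B. Charron-Bost and P. Lambein-Monette. Brief announcement: Know your audience: communication model and computability in anonymous networks. *Proc. PODC 2024*.

[5] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, and J. Virtema. Weak models of distributed computing, with connections to modal logic. *Distributed Computing* 28 (2015), 31–53. arXiv:1205.2051.

[6] F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control* 8 (1965), 553–578.

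[7] F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. *Proc. STOC 2010*, 513–522.

[8] T. Lempiäinen. Ability to count messages is worth $\Theta(\Delta)$ rounds in distributed computing. *Proc. LICS 2016*. arXiv:1505.02322.

[9] O. Michail, I. Chatzigiannakis, and P. G. Spirakis. Naming and counting in anonymous unknown dynamic networks. *Proc. SSS 2013*. arXiv:1208.0180.

[10] P. Montealegre, M. Ríos-Wilson, J. Suomela, and G. Theyssier. On the power of alternating local certification with constant-size certificates. arXiv:2610.23694, 2026.

[11] J. Rybicki, O. Verbitsky, and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.

[12] G. Viglietta. History trees and their applications. arXiv:2404.02673, 2024.

[13] M. Yamashita and T. Kameda. Computing on anonymous networks: part I—characterizing the solvable cases. *IEEE Transactions on Parallel and Distributed Systems* 7 (1996), 69–89.
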